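# Block Coresets: The Leading Size Exponent of Post-Hoc Conformal Calibration with Bounded Blocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** An ensemble whose weights are chosen after ingest needs, at every weight vector, an order statistic of its calibration scores. For $K=d+1$ members and accuracy $\epsilon$, the CALQA state of Liu et al. uses order $\epsilon^{-(1+d)}$ counters, and their lower bound has order $\epsilon^{-(1+d/2)}$. We determine the leading exponent for arbitrary summaries when blocks have at most $\ell$ rows, $\ell$ is fixed, and a block is scored by its worst row. Let $K\to\infty$ and $\epsilon\to0$ at any relative rate, with between $\epsilon^{-K}$ and $\epsilon^{-O(K)}$ blocks. The optimal size is then $\epsilon^{-(1-2^{-p}+o(1))K}$ bits. Here $p=\ell$ if accuracy is required on a fixed window of positive shifts, and $p=2\ell$ if the window meets $(-\frac12,0)$. The upper bound comes from a coreset theorem for Lipschitz functions of $p$ linear forms. The coreset keeps every weighted quantile at every query within $\epsilon$, with no rank error and with size independent of the input size. The lower bound also holds for randomized summaries. Our summaries can be merged, but they depend on the merge order and do not support deletion. We bound space only.

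## I. Introduction

A forecasting system that averages the quantiles of $K$ models may try many weight vectors $w$ after its data have been stored. Split conformal prediction calibrates each candidate by a shift, an order statistic of the scores of calibration blocks. A block groups rows that must be covered together, such as several horizons of one forecast. A summary can replace these blocks if its answer never falls below the exact shift and exceeds it by at most $\epsilon$.

Liu et al. [1] posed this problem and solved it with one histogram per point of a net of weight vectors (Table I). For $K=d+1$ their size exponent is $1+d$, against a lower bound of $1+d/2$ for their class of mergeable states. The gap concerns the cost of each further member, which is what prevents their state from serving twelve models at once. Neither bound depends on the block length.

**Table I.** Ways to answer all weight vectors, for fixed $d$.

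| Option | Size | Dominates exact shift | Merge / retract |
|---|---|---|---|
| Raw blocks | $n$ blocks | yes | yes / yes |
| Random sample | any | no | yes / drop |
| Net histogram [1] | $O(\epsilon^{-(d+1)})$ counters | yes | yes / yes |
| Block coreset | $O(\epsilon^{-(\theta_pd+10p+8)})$ blocks | yes | with a polylog$(n)$ factor / no |

We show that the block length determines the leading exponent. Put $\theta_p=1-2^{-p}$, and consider blocks of at most $\ell$ rows, scored by their worst row. For fixed $\ell$ and $\epsilon^{-K}\le n\le\epsilon^{-O(K)}$ blocks, the optimal number of bits is

$$\epsilon^{-(\theta_p+o(1))K}\qquad(K\to\infty,\ \epsilon\to0).\tag{1}$$

Here $p=\ell$ when the shifts of interest lie in a fixed positive window. When the window meets $(-\frac12,0)$, so that calibration may shrink the interval, $p=2\ell$. Blocks of one, two and three rows thus have coefficients $\frac12$, $\frac34$ and $\frac78$ on positive windows. A single row already has coefficient $\frac34$ if the interval may shrink.

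The main difficulty is that no rank error is allowed. A miscount at a threshold is harmless only if enough scores lie near that threshold. We partition the matrix of comparisons between queries and blocks into few rectangles, so that every error can be charged to such nearby scores.

The result is asymptotic. Our upper bound improves the exponent of the net histogram once $d>2^p(10p+7)$, which is outside the range of the experiments in [1]. The class studied in [1] also requires the merged state to be a function of the input multiset. Our lower bound covers that class, but our construction lies outside it.

The paper contributes the following.

- *Structure.* A rectangle partition for tests that depend on $p$ linear forms, with the dependence on the dimension controlled (Theorem 1).
- *Coresets.* Exact-rank coresets for Lipschitz functions of $p$ linear forms under arbitrary weights (Theorem 2). They apply to $p$-dimensional projections of measures and to conformal shifts (Corollary 1, Theorem 3).
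- *Limits.* A lower bound with the same leading exponent, valid even without merging and with randomization (Theorem 4, Corollary 2).

## II. Related Work

*Calibration and summaries.* We use the model of [1]. Dominating the exact shift transfers its coverage guarantees at each fixed $w$, including the weighted ones of Barber et al. [2]. Merging is meant in the sense of Agarwal et al. [3], and we obtain it by the standard merge-and-reduce method [4]. Our lower bound nests several copies of the tangent-plane construction of [1].

*Geometric approximation.* Counting with a fuzzy boundary is the absolute model of da Fonseca and Mount [5]. Their savings for idempotent sums do not apply to counts. Kernels preserve extreme values of linear functions [6], and robust kernels grow linearly with the rank to be preserved [7]. Comparing measures through their worst low-dimensional projection was studied by Paty and Cuturi [8].

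*Incidence lower bounds.* The closest method is that of Cohen, Pohoata and Zakharov [9] for points and lines in the plane. Pohoata [10] showed that their minimal-distance exponent is sharp, and Maldague, Wang and Zakharov [11] treat lines in three dimensions. From [9] we take the idea that induction on scales yields non-concentration on boxes of all shapes. We also follow its plan of combining a coarse incidence estimate with Fourier decay, which goes back to Roth [12] and appears in [13]. Counting requires a decomposition of an arbitrary configuration, with any pattern of incidences, and Theorem 1 supplies it. Lemma 2 is a Gaussian form of the double large sieve [14]. We also use the greedy set-cover bound [15] and partial colouring [16], [17].

## III. Preliminaries and Problem

*Rows and blocks.* Let $\Delta_K$ be the weight simplex and $d=K-1\ge1$. A row consists of member quantiles $q^a\le q^b$ in $\mathbb R^K$ and an outcome $y$. Its scale $\sigma$ is the largest of the ranges of $q^a$ and $q^b$, the mean of $q^b-q^a$, and a constant $\sigma_0>0$. Its residuals are $a=(q^a-y\mathbf 1)/\sigma$ and $b=(y\mathbf 1-q^b)/\sigma$, and its score is $\max(\langle w,a\rangle,\langle w,b\rangle)$. We need two immediate facts.

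- **(R1)** The vectors $a$ and $b$ have range at most one, and $a+b\le0$.
- **(R2)** Any $a,b$ of range at most one with $-\mathbf 1\le a+b\le0$ are the residuals of the row $(\sigma_0a,-\sigma_0b,0)$.

A block $U$ has at most $\ell$ rows. Its score $S_U(w)$ is a prescribed order statistic of their scores. The *maximum rule* takes the largest.

*Exact shift.* Give the blocks positive weights $\mu$, of total $|\mu|$. For $\alpha\in(0,1)$, the exact shift is

$$\hat q(w)=\min\{t:\mu(S(w)\le t)\ge(1-\alpha)(|\mu|+1)\},$$

with $\min\emptyset=+\infty$. For $n$ unit weights it is the score of rank $k(n)=\lceil(1-\alpha)(n+1)\rceil$.

**Definition 1 (Validity and tightness).** Fix a window $I=[s_{\rm lo},s_{\rm hi}]$. An answer $\hat s(w)$ is *valid* if $\hat s(w)\ge\hat q(w)$. It is *$\epsilon$-tight* if $\hat s(w)\le\hat q(w)+\epsilon$ whenever $\hat q(w)\in I$. The window is *positive* if $s_{\rm lo}>0$, and *shrinking* if it meets $(-\frac12,0)$.

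**Problem 1 (Summary size).** How small can a summary be if it gives valid, $\epsilon$-tight answers for all $w\in\Delta_K$?

**Definition 2 (Coresets and index).** Let $(S_o)$ be a finite family of real functions on a set $W$, with positive weights $\mu$. An *$\epsilon$-coreset* is a nonnegative weighting $\nu$ of the same family, with $|\nu|=|\mu|$, such that for all $w,t$,

$$\nu(S(w)\le t)\le\mu(S(w)\le t+\epsilon),\qquad \mu(S(w)\le t)\le\nu(S(w)\le t+\epsilon).\tag{2}$$

Its size is its number of nonzero weights.

The family has *index $p$* on a *chart* $W'\subseteq W$ if there is a map $x$ from $W'$ to the unit ball $B^d$ such that $S_o(w)=g_o(Y_ox(w))$ on $W'$. Here $Y_o\in\mathbb R^{p\times d}$ has $\|Y_o\|_F\le1$, and $g_o:\mathbb R^p\to[0,1]$ is 1-Lipschitz. Both may vary with $o$.

*Notation.* Vector norms are Euclidean, $\|\cdot\|$ is the operator norm, and $\sigma_1\ge\sigma_2\ge\cdots$ are singular values. Constants $C,c$ depend only on $p$ and on quantities declared fixed, never on $d$, $h$, $\epsilon$ or the input. **We write $a\lesssim b$ for $a\le C^db$.**

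## IV. The Block Coreset

### A. Points, Tests and Rectangles

**Definition 3 (Instances and schemes).** An *instance of index $m$* consists of:

- a finite family $X$ of points $q=(x,z)\in B^d\times B^m$;
- a finite family $P$, linearly ordered by $\preceq$, of tests $o=(Y,\Omega)$, where $Y\in\mathbb R^{m\times d}$, $\|Y\|_F\le1$ and $\Omega\subseteq\mathbb R^m$;
- an invertible $m\times m$ matrix $L$.

Put $v(q,o)=z+Yx$. The pair $(q,o)$ is *inside* if $v(q,o)+L^{-1}B^m\subseteq\Omega$, *outside* if this ellipsoid misses $\Omega$, and a *tie* otherwise.

A rectangle is a product $X'\times P'$. A pair $(q,o)$ in it is *$\delta$-dominated* there if $q$ ties with at least $\delta|P'|$ tests $o'\in P'$ satisfying $o'\preceq o$.

A *$\delta$-scheme of size $T$ and depth $H$* is a partition of $X\times P$ into at most $T$ rectangles labelled 0 or 1, together with at most $T$ further rectangles called *frames*. Each pair lies in at most $H$ frames. Every *wrong* pair, meaning inside with label 0 or outside with label 1, must be $\delta$-dominated in some frame.

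In this subsection $m\le p$, and $h\ge1$ is an integer with

$$d\ge2^p(3p+h+1).\tag{3}$$

Let $0<\epsilon\le1$ and $\Lambda\ge\log_2(4|X||P|)$. For a sufficiently large constant $C_1$, put

$$D=d+6p+2h+2,\qquad r=(C_1^d\Lambda^3)^{-1/h},\qquad \delta=r^{2D}\epsilon^{2p+h}.$$

We measure an instance by the potential

$$\Psi(L)=\prod_{j=1}^m\max(1,\sigma_j(L))^{2^{-j}}.$$

**Lemma 1 (Potential).** (a) If $0<u\le1$, $\|E\|\le1$ and $\sigma_m(uLE)\ge1$, then $\Psi(uLE)\le u^{\theta_m}|\det E|^{2^{-m}}\Psi(L)$.

(b) Let $e$ be a unit vector and $0<\tau\le1$, with $e/\tau\in L^\top B^m$. Put $F=\mathrm{Id}-(1-\tau)ee^\top$. Then $\Psi(\tau L)\Psi(LF)\le2\tau\Psi(L)^2$.

*Intuition.* One can shrink the set of points, or one direction of the tests, by a factor $\tau$. With the weights $2^{-j}$, the two gains multiply to $O(\tau)$. *Full proof:* Section A.1.

**Lemma 2 (Large sieve).** Fix $A$. Let $(x,a)$ and $(y,b)$ be independent random pairs with $x,y\in AB^d$ and complex $a,b$ of modulus at most one. Let $0<\tau\le1$. Suppose every ball of radius $\tau$ has probability at most $M_1$ under $x$ and at most $M_2$ under $y$. Then

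$$\big|\mathbb E\,ab\,e^{\mathrm i(d/\tau)\langle x,y\rangle}\big|^2\lesssim\tau^{-d}M_1M_2.$$

*Intuition.* Gaussian smoothing gives the usual orthogonality estimate with a loss of only $C^d$. *Full proof:* Section A.2.

**Lemma 3 (Collisions).** Let $(q,o)$ and $(q',o')$ be independent samples from any distribution on $X\times P$, and let $k$ be an integer with $1\le k<d$. There are $u\in[r/2,1]$ and a matrix $E$ with singular values in $[r/2,1]$ such that the event

$$o\preceq o',\quad |v(q',o)-v(q,o)|\le3r,\quad |x-x'|\le4u,\quad \|E^{-1}(Y-Y')\|_F\le4\sqrt m$$

has probability $\gtrsim r^{2m}u^{d-k+1}|\det E|^{k+m-1}$.

*Intuition.* Record $Y$ on a random $k$-dimensional subspace, $x$ modulo that subspace, and one offset. Two samples with the same record can exchange their points. *Full proof:* Section A.3.

For $u\in\{1,\frac12,\frac14,\dots\}$, a *$u$-cube* is a half-open cell of the grid $(2u/\sqrt d)\mathbb Z^d$. A *box* consists of the pairs with $x$ in a given $u$-cube and $\|E^{-1}(Y-Y_0)\|_F\le1$. Here $\|Y_0\|_F\le1$, and $E$ is invertible with $\|E\|\le1$. Its cost is

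$$\operatorname{cost}(u,E)=u^{-m}|\det E|^{-1}\big(\Psi(uLE)/\Psi(L)\big)^D.$$

A *column* $X\times\{o\}$ costs $1/|P|$. A pair is *near* if $v(q,o)+rB^m$ meets both $\Omega$ and its complement.

**Lemma 4 (Cheap cover).** Suppose $m\ge1$, $\|L\|\le2^p/\epsilon$ and $\sigma_m(L)\ge4/r^2$. The near pairs that are not $\delta$-dominated in $X\times P$ can be covered by boxes and columns of total cost at most $1/(2\cdot5^p\Lambda)$.

*Intuition.* Otherwise these pairs carry a well-spread distribution. Lemmas 1 and 2 make a related density smooth, and the scarcity of ties makes it almost vanish to high order at zero. This contradicts Lemma 3. *Full proof:* Section A.4.

**Theorem 1 (Rectangle partition).** Assume (3). Every instance of index $p$ with $L=\mathrm{Id}/\epsilon$ has a $\delta$-scheme of size at most $(2^d\Lambda)^{Cd/h}\epsilon^{-\theta_pD}$ and depth at most $\Lambda+D(p+\log_2(1/\epsilon))$. The same holds if the points are ordered and domination is defined with points and tests exchanged.

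*Intuition.* Each box of the cover rescales to instances of smaller potential. Outside the cover, a coarse grid decides all undominated pairs. *Full proof:* Section A.5.

### B. From Rectangles to Weights

**Lemma 5 (Sparse reweighting).** Let $P$ be finite and $T\ge1$. Let $\mathcal G$ contain at most $T$ vectors in $\mathbb R^P$, and let $\mathcal P$ contain at most $T$ nonempty subsets of $P$. Let $\mathcal F$ be a finite family of functions $f:P\to[-1,1]$, each supported in an assigned $P_f\in\mathcal P$. For $0<\delta'\le1$ there is $\kappa\in[0,\infty)^P$ with at most $CT\delta'^{-2}\log^3(2+|P|+|\mathcal F|)$ nonzero entries such that

$$\langle\kappa-\mathbf 1,g\rangle=0\quad(g\in\mathcal G),\qquad |\langle\kappa-\mathbf 1,f\rangle|\le\delta'|P_f|\quad(f\in\mathcal F).$$

*Intuition.* Apply partial colouring repeatedly, freezing entries that have become large. *Full proof:* Section A.6.

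**Theorem 2 (Exact-rank coresets).** Fix $p$ and $A$, and let $0<\epsilon\le\frac12$. Suppose $W$ is covered by at most $A^d$ charts on which a finite family has index $p$. For any positive weights, the family has an $\epsilon$-coreset of size at most

$$T_p(\epsilon)=\min_{h\in\{1,\dots,d\}}2^{Cd^2/h}\,\epsilon^{-(\theta_pd+10p+8h)}.$$

In particular, $T_p(\epsilon)=O_d(\epsilon^{-(\theta_pd+10p+8)})$, and uniformly in $d$,

$$\log_2T_p(\epsilon)\le(\theta_pd+10p+8)\log_2\tfrac1\epsilon+Cd\sqrt{\log_2\tfrac1\epsilon}.\tag{4}$$

**Corollary 1 (All projections of a measure).** Fix $p$ and $0<\gamma\le1$, and let $d>p$ and $0<\epsilon\le\frac12$. Every finitely supported probability measure on $B^d$ can be reweighted onto at most $(C/\epsilon)^{(\theta_p+\gamma)d+C}$ of its atoms so that every orthogonal projection of rank $p$ moves by at most $\epsilon$ in $\infty$-Wasserstein distance. Some measures require at least $(c/\epsilon)^{\theta_p(d-p)}$ of their atoms.

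*Intuition.* Order the items by decreasing weight and preserve the weight of every rectangle exactly. Each wrong label is then accompanied by many heavier items near the threshold, which absorb its error. *Full proof:* Section A.7.

### C. Query and Merge

Write $\bar S_U$ for $S_U$ clamped to $[s_{\rm lo},s_{\rm hi}+1]$.

**Theorem 3 (Conformal summaries).** Fix $\ell$, $\alpha$, $I$ and any block rule. Put $p=\ell$ if $I$ is positive and $p=2\ell$ otherwise. For $0<\epsilon\le\frac12$, the following deterministic summaries exist, each valid and $\epsilon$-tight on all of $\Delta_K$.

(i) For arbitrary block weights, a summary that stores at most $T_p(\epsilon)$ input blocks with real weights.

(ii) For $n$ unit weights, a summary of $O(T_p(\epsilon)(K\log(1/\epsilon)+\log n))$ bits.

(iii) Given a bound $n\ge2$ on the total number of blocks and an integer $R\ge1$, a summary that supports arbitrary merges and stores at most $(R+1)\lceil n^{1/R}\rceil T_p(\epsilon/R)$ weighted blocks.

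*Intuition.* A block score depends on $2\ell$ linear forms. On a positive window, only one form of each row matters locally. *Full proof:* Section A.8.

## V. Summary Size: Optimal in the Leading Exponent

In this section $\ell$, $\alpha$ and $I$ are fixed, and blocks use the maximum rule. Either $I$ is positive and $p=\ell$, or $I$ is shrinking and $p=2\ell$.

**Lemma 6 (Nested isolation).** There are $c>0$ and $s_0\in I$, with $s_0>-\frac12$, such that the following holds for $d>p$ and $0<\epsilon\le c$. For $N=\lceil(c/\epsilon)^{\theta_p(d-p)}\rceil$, there are blocks $U_1,\dots,U_N$ and weight vectors $w_1,\dots,w_N$ with $S_{U_i}(w_i)=s_0$ and $S_{U_i}(w_j)>s_0+\epsilon$ for $i\ne j$.

*Intuition.* One tangent plane singles out a cluster of radius $\epsilon^{1/2}$. A second singles out a subcluster of radius $\epsilon^{3/4}$, and so on. *Full proof:* Section A.9.

**Theorem 4 (Lower bound).** Let $d$, $\epsilon$ and $N$ be as in Lemma 6.

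(a) For some input, every $\epsilon$-coreset of the clamped scores has size at least $N$.

(b) Let $n\ge(N+2)/\alpha$. Suppose a randomized summary of $n$ unit-weight blocks is valid and $\epsilon$-tight with probability at least $\frac23$, for each input and each $w$. Then it uses $\Omega(N)$ bits in the worst case.

**Corollary 2 (Leading exponent).** Let $K\to\infty$ and $\epsilon\to0$ at any relative rate. The worst-case size of a smallest $\epsilon$-coreset of the clamped scores is given by (1). If $\epsilon^{-K}\le n\le\epsilon^{-O(K)}$, so is the optimal number of bits for $n$ unit-weight blocks, with or without randomization. In that range, a mergeable summary needs to store at most $\epsilon^{-(\theta_p+o(1))K}$ blocks.

*Intuition.* The query $w_i$ reveals whether $U_i$ is present, and the resulting bound matches (4). *Full proof:* Section A.10.

## VI. Conclusion

For bounded blocks under the maximum rule, and for positive or shrinking windows, the leading size exponent of post-hoc calibration is $(1-2^{-p})K$. Each further linear form halves the saving available over a full net. We have not determined the additive term in the exponent for fixed $K$, which our bounds place between $-p$ and $10p+8$. Matching lower bounds for other block rules, the boundary case $s_{\rm lo}=0$, and fast constructions are also not addressed here.

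## Appendix A. Proofs

We use two volume facts. A 1-separated subset of a ball of radius $t$ in an $i$-dimensional normed space has at most $(2t+1)^i$ elements. The Euclidean unit ball in $\mathbb R^i$ has volume at most $(2\pi e/i)^{i/2}$. Thus a ball of radius $Cu$ meets $\lesssim1$ of the $u$-cubes. By (3), $D\le Cd$.

### A.1 Proof of Lemma 1 (potential)

(a) All singular values of $L$ and $uLE$ are at least one. The ratios $\sigma_j(LE)/\sigma_j(L)$ are at most one and have product $|\det E|$. Each has exponent $2^{-j}\ge2^{-m}$, and $u$ has total exponent $\theta_m$.

(b) Put $s_j=\max(1,\sigma_j(L))$, with $s_j=1$ for $j>m$. Let

$$V_k(L)=s_1\cdots s_k=\max_{0\le i\le k}\|\wedge^iL^\top\|.$$

Then $\Psi(L)=\prod_{k\ge1}V_k(L)^{2^{-k-1}}$. Write $e=\tau L^\top\eta$ with $|\eta|\le1$, so that $\tau s_1\ge1$. For a unit $i$-vector $\omega$ and $\xi=(\wedge^iL^\top)\omega$,

$$|(\wedge^iF)\xi|\le\tau|\xi|+|e\wedge\xi|=\tau|\xi|+\tau|(\wedge^{i+1}L^\top)(\eta\wedge\omega)|\le2\tau V_{i+1}(L).$$

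Hence $V_k(LF)\le2\tau V_{k+1}(L)$. Also $V_k(LF)\le V_k(L)$, so

$$\frac{\Psi(LF)}{\Psi(L)}\le\sqrt2\prod_{j\ge2}\min(1,\tau s_j)^{2^{-j}}.$$

On the other hand,

$$\frac{\Psi(\tau L)}{\Psi(L)}=\tau^{1/2}\prod_{j\ge2}\big(\max(1,\tau s_j)/s_j\big)^{2^{-j}}.$$

The product of the right-hand sides is $\sqrt2\,\tau$. ∎

### A.2 Proof of Lemma 2 (large sieve)

For fixed $c>0$ and any $y_0$, summing over shells gives

$$\mathbb E\,e^{-cd|y-y_0|^2/\tau^2}\le M_2\sum_{j\ge1}(3j)^de^{-cd(j-1)^2}\lesssim M_2.\tag{5}$$

The same holds for $x$ with $M_1$. Define

$$f(t)=\mathbb E\,ae^{\mathrm i(d/\tau)\langle x,t\rangle},\qquad \tilde f(t)=\mathbb E\,ae^{d|x|^2/2}e^{\mathrm i(d/\tau)\langle x,t\rangle}.$$

For an independent $\zeta\sim N(0,\tau^2\mathrm{Id}/d)$ we have $f(t)=\mathbb E\tilde f(t+\zeta)$. By Jensen's inequality, the quantity in the lemma is at most $\mathbb E|\tilde f(y+\zeta)|^2$.

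The density of $y+\zeta$ at $t$ is $(d/2\pi\tau^2)^{d/2}\,\mathbb Ee^{-d|t-y|^2/(2\tau^2)}$. Split the exponent in half. Apply (5) to one half, and use $\tau\le1$ and $|t-y|^2\ge|t|^2/2-A^2$ on the other. The density is therefore $\lesssim\tau^{-d}M_2$ times that of $G\sim N(0,4\mathrm{Id}/d)$.

Finally, for an independent copy $x'$ of $x$,

$$\mathbb E|\tilde f(G)|^2\lesssim\mathbb Ee^{-2d|x-x'|^2/\tau^2}\lesssim M_1.\qquad∎$$

### A.3 Proof of Lemma 3 (collisions)

*Step 1 (many collisions).* Split $x=(x_1,x_2)$ and $Y=(Y_1,Y_2)$ after $k$ coordinates. Let $G$ be a $(d-k)\times k$ matrix with independent $N(0,1/d)$ entries. Since $\mathbb E\|G\|\le(\sqrt k+\sqrt{d-k})/\sqrt d\le2$ [18], we have $\|G\|\le4$ with probability at least $\frac12$. Give a pair the record

$$\bar x=x_2-Gx_1,\qquad \bar Y=Y_1+Y_2G,\qquad \bar z=z+\bar Yx_1.$$

When $\|G\|\le4$, records lie in a ball of constant radius in dimension $d-k+mk+m$. Partition this ball into $\lesssim r^{-(d-k+mk+m)}$ cells of diameter at most $r$. A *collision* means that $\|G\|\le4$ and both records lie in one cell. By Cauchy–Schwarz and the symmetry between the samples,

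$$\mathbb P(\text{collision},\ o\preceq o')\gtrsim r^{d-k+mk+m}.\tag{6}$$

On a collision,

$$v(q',o)-v(q,o)=(\bar z'-\bar z)+(\bar Y-\bar Y')x_1'+Y_2(\bar x'-\bar x)$$

has norm at most $3r$.

*Step 2 (distant samples rarely collide).* Fix the samples and put $a=x-x'$ and $V=Y-Y'$. A collision requires

$$|a_2-Ga_1|\le r,\qquad \|V_1+V_2G\|_F\le r.$$

Let $O$ have $k-1$ orthonormal columns perpendicular to $a_1$. Then $Ga_1$ and $GO$ are independent. In a left singular basis of $V_2$, the rows of $V_2GO$ are independent, with entry variances $\sigma_j(V_2)^2/d$.

A vector of $i\le d$ independent $N(0,\sigma^2/d)$ entries lies in a given ball of radius $r$ with probability at most $(ed/i)^{i/2}(r/\sigma)^i\lesssim(r/\sigma)^i$. The collision probability is therefore

$$\lesssim\min(1,r/|a_1|)^{d-k}\prod_{j\le m}\min(1,r/\sigma_j(V_2))^{k-1}.$$

If a collision is possible, then $|a|\le5|a_1|+r$ and $\sigma_j(V)\le5\sigma_j(V_2)+r$. Put $u_0=\max(r,|a|/2)$. Let $E_0$ be the symmetric matrix with eigenvalues $\max(r,\sigma_j(V)/2)$ along the left singular vectors of $V$. The preceding bound is then

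$$\lesssim(r/u_0)^{d-k}(r^m/\det E_0)^{k-1}.$$

Comparing with (6) gives

$$\mathbb E\big[u_0^{-(d-k)}(\det E_0)^{-(k-1)};\ o\preceq o',\ |v(q',o)-v(q,o)|\le3r\big]\gtrsim r^{2m}.\tag{7}$$

*Step 3 (one shape).* Consider $u\in[u_0/2,u_0]$ and $E=E_0F$, where $F$ has singular values in $[\frac12,1]$. These $(u,E)$ are admissible and satisfy the last two inequalities of the lemma. They have Lebesgue measure $cu_0(\det E_0)^m$, and $|\det E|\le\det E_0$.

Integrate the probability in the lemma against $u^{-(d-k+1)}|\det E|^{-(k+m-1)}\,du\,dE$ over all admissible $(u,E)$. By Fubini's theorem and (7), the integral is $\gtrsim r^{2m}$. The domain has bounded measure, so some $(u,E)$ works. ∎

### A.4 Proof of Lemma 4 (cheap cover)

*Step 1 (duality).* Let $Z$ be the set to be covered, and suppose no such cover exists. Give each of the finitely many subsets of $Z$ cut out by boxes or columns the infimum of its costs. The optimal cover costs at most $1+\ln|Z|$ times the fractional optimum [15], so the latter is at least $c\Lambda^{-2}$. Linear programming duality gives a probability distribution $\pi$ on $Z$ under which each box or column has mass at most $C\Lambda^2$ times its cost.

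By the volume facts, for fixed $A$, any centres, any $0<u\le1$ and any invertible $E$ with $\|E\|\le1$,

$$\pi\big(|x-x_0|\le Au,\ \|E^{-1}(Y-Y_0)\|_F\le A\big)\lesssim\Lambda^2\operatorname{cost}(u,E).\tag{8}$$

Here $u$ is rounded down to a power of two, which raises the cost by at most $2^m$. Since no $(q',o')\in Z$ is dominated, the column bounds give, for each such pair,

$$\pi\{(q,o):o\preceq o',\ (q',o)\text{ is a tie}\}\le C\Lambda^2\delta.\tag{9}$$

*Step 2 (localisation).* For each $(q,o)\in Z$ choose $b(q,o)\in\partial\Omega$ within distance $r$ of $v(q,o)$. For two independent samples put

$$\Delta=v(q',o)-b(q,o),\qquad \mathcal O=\{o\preceq o'\}.$$

If $|L\Delta|<1$, then $(q',o)$ is a tie.

Take $k=\lfloor2^{-m}D\rfloor-3p-h$. By (3), $1\le k\le d/2+1<d$. Let $(u,E)$ be given by Lemma 3. In the norm $|x|/u+\|E^{-1}Y\|_F$, samples in the event of that lemma are within $A=4+4\sqrt m$ of each other.

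Let $Q$ range over the balls of radius $2A$ around a maximal $A$-separated subset of the support of $\pi$. Two such samples share a ball, and $\sum_Q\pi(Q)\lesssim1$. Write $\mathbb P_Q$ when both samples are conditioned on $Q$. Then

$$r^{2m}u^{d-k+1}|\det E|^{k+m-1}\lesssim\sum_Q\pi(Q)^2\,\mathbb P_Q(\mathcal O,\ |\Delta|\le4r).\tag{10}$$

Fix $Q$, with centre $(x_0,Y_0)$, and put

$$L'=uLE,\qquad \Delta'=(uE)^{-1}\Delta,\qquad \Gamma=\Lambda^3\operatorname{cost}(u,E)/\pi(Q).$$

By (8), $\Gamma\gtrsim1$. Write $x'=x_0+u\tilde x'$ and $Y=Y_0+E\tilde Y$. Both $\tilde x'$ and $\tilde Y$ have norm at most $2A$. Moreover, $\Delta'$ equals $\tilde Y\tilde x'$ plus a function of the first sample plus a function of the second.

*Step 3 (Fourier decay).* Let $\varphi(\lambda)=\mathbb E_Q[e^{\mathrm i\langle\lambda,\Delta'\rangle};\mathcal O]$. For $\lambda=L'^\top\eta\ne0$, put

$$\omega=\max(1,|\eta|/d),\quad \tau_0=d/|\lambda|,\quad \tau=\omega\tau_0,\quad \beta=(D-d-m-1)/2.$$

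We claim that

$$|\varphi(\lambda)|\lesssim\Gamma\omega^D(d/|\lambda|)^\beta.\tag{11}$$

For $\tau>1$ this follows from $|\varphi|\le1$. Otherwise let $e=\lambda/|\lambda|$ and $F=\mathrm{Id}-(1-\tau)ee^\top$. By (8), balls of radius $\tau$ have probabilities

$$M_1\lesssim\Lambda^2\operatorname{cost}(\tau u,E)/\pi(Q),\qquad M_2\lesssim\Lambda^2\operatorname{cost}(u,EF)/\pi(Q)$$

under $\tilde x'$ and $\tilde Y^\top e$, respectively. Since $e/\tau=L'^\top\eta/(\omega d)\in L'^\top B^m$, Lemma 1(b) gives

$$M_1M_2\lesssim(\Gamma/\Lambda)^2\tau^{D-m-1}.$$

Number the tests in order. Then

$$\mathbf 1\{o\preceq o'\}=\int_0^1\Big(\sum_{j=0}^{|P|-1}e^{2\pi\mathrm ijt}\Big)e^{2\pi\mathrm it(o-o')}\,dt,$$

and the sum has $L^1$ norm at most $C\Lambda$. For each $t$, apply Lemma 2 at radius $\tau_0\le\tau$. This gives $|\varphi(\lambda)|^2\lesssim\Gamma^2\tau_0^{-d}\tau^{D-m-1}$, which proves (11).

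*Step 4 (a smooth density).* Let $\zeta$ be an independent sum of $D$ independent uniform vectors in the centred cube of half-side $1/(4D\sqrt m)$. Then $|\zeta|\le\frac14$, its density is continuous and $\lesssim1$, and

$$|\mathbb Ee^{\mathrm i\langle\eta,\zeta\rangle}|\le\min(1,4Dm/|\eta|)^D\lesssim\omega^{-D}.$$

Let $\psi$ be the density of the measure $\mathbb P_Q(\mathcal O,\ \Delta'+L'^{-1}\zeta\in\cdot)$. By (11), $|\hat\psi(\lambda)|\lesssim\Gamma\min(1,d/|\lambda|)^\beta$.

Put $J=m+h$. The choice of $D$ gives $\beta\ge J+m+1$. By Fourier inversion, the directional derivatives of $\psi$ of order $J$ are $\lesssim\Gamma d^{J+m}$. Since $d^J/J!\le e^d$, the Taylor polynomial $\psi_0$ of degree $J-1$ at zero satisfies

$$|\psi(y)-\psi_0(y)|\lesssim\Gamma|y|^J.\tag{12}$$

*Step 5 (vanishing at zero).* Let $|y|\le\epsilon_0:=2^{-p-2}\epsilon$, so that $|L'y|\le\frac14$. Only samples with $|L\Delta|=|L'\Delta'|\le\frac12$ contribute to $\psi(y)$, and they give ties. Also $\operatorname{cost}(u,E)\ge(r^2/4)^D$. Thus (9) yields

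$$\psi(y)\lesssim|\det L'|\,\Lambda^2\delta/\pi(Q)\lesssim\Gamma\epsilon^{2p+h-m}\le\Gamma\epsilon^J.$$

By (12), $|\psi_0|\lesssim\Gamma\epsilon^J$ on the same ball. By Chebyshev's extremal inequality, a polynomial of degree below $J$ bounded by $M$ on $[-\epsilon_0,\epsilon_0]$ is bounded by $M(2|t|/\epsilon_0)^J$ outside it. Applying this on lines through zero and using (12) again gives

$$\psi(y)\lesssim\Gamma\max(|y|,\epsilon)^J\qquad\text{for all }y.$$

Put $\rho=r/(u|\det E|)$. The assumptions on $L$ give $\epsilon\le C\rho$ and $\|L'^{-1}\|\le\rho$. If $|\Delta|\le4r$, then $|\Delta'+L'^{-1}\zeta|\le5\rho$. Therefore

$$\mathbb P_Q(\mathcal O,\ |\Delta|\le4r)\lesssim\Gamma\rho^{2m+h}.$$

*Step 6 (contradiction).* Insert this in (10). Lemma 1(a) applies because $\sigma_m(uLE)\ge1$. We obtain

$$1\lesssim\Lambda^3r^h\,u^{\theta_mD-(d-k+1+3m+h)}\,|\det E|^{2^{-m}D-(k+3m+h)}.$$

Both exponents are nonnegative by the choices of $D$ and $k$. Hence $1\lesssim\Lambda^3r^h=C_1^{-d}$. No implicit constant depends on $C_1$, so this is false for large $C_1$. ∎

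### A.5 Proof of Theorem 1 (rectangle partition)

Keep $\Lambda,r,\delta$ fixed, and put $B_m=(\Lambda(C/r)^{6d})^{m+1}$ with $C$ large. We show that every instance of index $m$ with $\|L\|\le2^{p-m}/\epsilon$ and $\log_2(4|X||P|)\le\Lambda$ has a scheme with

$$T\le B_m\Psi(L)^D\,\frac{1+\log_2|P|}{\Lambda},\qquad H\le1+\log_2|P|+D\log_2\Psi(L)+mD.\tag{13}$$

This proves the theorem, since $\Psi(\mathrm{Id}/\epsilon)=\epsilon^{-\theta_p}$. Schemes on disjoint rectangles combine by adding sizes and taking the largest depth. We induct on $m$, and then on $\lfloor D\log_2\Psi(L)\rfloor+\lfloor\log_2|P|\rfloor$. For $m=0$, each $\Omega$ is empty or all of $\mathbb R^0$, and two rectangles suffice.

*Case 1: $\sigma_m(L)<4/r^2$.* After orthogonal changes of coordinates, $L=\operatorname{diag}(\sigma_1,\dots,\sigma_m)$. Partition the values of $x$, $z_m$ and the last row of $Y$ into cells of diameter at most $r^2/24$. This gives at most $(C/r^2)^{2d+1}$ rectangles. On each, the last coordinate of $v$ is within $r^2/8$ of a constant $t$.

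Drop that coordinate, replace $\Omega$ by $\{y:(y,t)\in\Omega\}$, and take $L'=2\operatorname{diag}(\sigma_1,\dots,\sigma_{m-1})$. The new ellipsoid of a pair, placed at height $t$, lies in the old one. So inside and outside pairs keep their status, and every new tie is an old tie. A scheme for the new instance is therefore a scheme for the old one. Since $\Psi(L')\le2\Psi(L)$, induction gives (13).

*Case 2: $\sigma_m(L)\ge4/r^2$.* Make $X\times P$ a frame and take the cover of Lemma 4.

*Columns.* They use at most half of the tests. Treat these tests, with all of $X$, by induction, and remove them from everything below. This leaves a size allowance of at least $B_m\Psi(L)^D/\Lambda$.

*Boxes.* Process the boxes in order of decreasing cube size. From each, remove the tests of earlier boxes whose cubes contain its cube. Since cubes are nested or disjoint, this produces disjoint rectangles with the same union.

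In one such rectangle write $x=x_0+ux'$ and $Y=Y_0+EY'$, where $x_0$ is the centre of the cube. Then $|x'|\le1$, $\|Y'\|_F\le1$ and

$$v=Yx_0+(z+uY_0x')+uEY'x'.$$

The middle term depends only on the point and lies in $2B^m$. Split the points into at most $5^mu^{-m}|\det E|^{-1}$ groups, in each of which this term is $z_0+uEz'$ with $z_0$ fixed and $|z'|\le1$. Each group is an instance with

$$\Omega'=(uE)^{-1}(\Omega-Yx_0-z_0),\qquad L'=uLE,$$

and every pair keeps its status. We have $\|L'\|\le\|L\|$. The box costs at most $\frac12$, so $\Psi(L')^D\le\Psi(L)^D/2$ and induction applies. The total size over all boxes is at most

$$5^pB_m\Psi(L)^D\sum\operatorname{cost}(u,E)\le B_m\Psi(L)^D/(2\Lambda).$$

*Uncovered pairs.* Each box costs at least $\Psi(L)^{-D}$, so there are at most $\Psi(L)^D$ boxes. Classify points by the smallest chosen cube containing them, if any, and by a cell of diameter at most $r/4$ containing $(x,z)$. There are at most $(\Psi(L)^D+1)(C/r)^{d+m}$ classes. All points of a class have the same uncovered tests.

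Fix a class and an uncovered test. If all its pairs with the class are dominated in $X\times P$, label them 0. Otherwise one of these pairs is not near. The values $v$ vary by at most $r/2$ on the class, and $\|L^{-1}\|\le r/2$. So all these pairs are inside, or all are outside, and we label them accordingly. Two rectangles per class suffice. Together with the frame, they fit in the remaining allowance.

Each recursive call lowers the depth bound by at least one, which pays for the new frame. This proves (13).

If the points are ordered, use the sets $\{q\}\times P$, of cost $1/|X|$, in place of columns. In Lemmas 3 and 4, use the event $q'\preceq q$. Inequality (9) then holds with $(q,o)$ fixed and $(q',o')$ random. Replace $|P|$ by $|X|$ in the numbering and in (13), and remove points instead of tests. No other step uses the order. ∎

### A.6 Proof of Lemma 5 (sparse reweighting)

We use the partial colouring theorem of Lovett and Meka [16], in the form of [17, Theorem 1]. Let $N$ exceed an absolute constant, and let $v_i\in\mathbb R^N$ and $\lambda_i\ge0$ satisfy $\sum_ie^{-\lambda_i^2/16}\le N/32$. Then some $\chi\in[-1,1]^N$ has at least $N/2$ entries equal to $\pm1$ and satisfies $\langle v_i,\chi\rangle\le C\lambda_i|v_i|$ for all $i$.

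Add the indicators of the sets in $\mathcal P$ to $\mathcal G$. Put $\Lambda'=\log(2+|P|+|\mathcal F|)$ and $M=C\Lambda'^3\delta'^{-2}$. Start with $\kappa=\mathbf 1$, and repeat the following while the support exceeds $C'TM$.

Call $o$ frozen if $\kappa_o>|P'|/M$ for some $P'\in\mathcal P$ containing it. Since $\sum_{o\in P'}\kappa_o=|P'|$ is maintained, at most $TM$ entries are frozen. Apply partial colouring on the support, with both signs of the following vectors:

- the unit vectors of the frozen entries and the entrywise products $\kappa g$ for $g\in\mathcal G$, with $\lambda_i=0$;
- the products $\kappa f$ for $f\in\mathcal F$, restricted to the unfrozen entries, with $\lambda_i=C\sqrt{\Lambda'}$.

The hypothesis holds for large $C'$. A vector of the second kind has squared norm at most $|P_f|^2/M$.

One of $\kappa(1+\chi)$ and $\kappa(1-\chi)$ loses at least a quarter of the support, and we replace $\kappa$ by it. The exact constraints persist, and $\langle\kappa,f\rangle$ changes by at most $C|P_f|\sqrt{\Lambda'/M}$. There are $O(\Lambda')$ rounds, so the total error is at most $\delta'|P_f|$. ∎

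### A.7 Proof of Theorem 2 and Corollary 1 (coresets)

*Step 1 (finite reduction).* Let $X$ be an $\epsilon$-net of $B^d$ with $|X|\le(3/\epsilon)^d$. In each chart, regard the scores as the functions $g_o(Y_ox)$ on $B^d$. It suffices to preserve the total weight and prove (2) for every chart, $x\in X$ and $t\in\epsilon\mathbb Z\cap[0,1]$. The Lipschitz property then gives a $4\epsilon$-coreset, and rescaling $\epsilon$ changes only $C$.

By Carathéodory's theorem, we may first reduce to $\lesssim\epsilon^{-(d+1)}$ items while preserving the total and all weights $\mu(S(x)\le t)$ with $x\in X$ and $t\in\epsilon\mathbb Z$. If (3) fails, then $d+1<\theta_pd+3p+h+2$ and we are done. Otherwise we can take $\Lambda=Cd\log_2(1/\epsilon)$.

*Step 2 (schemes).* Order the items by decreasing weight. For each chart and threshold, apply Theorem 1, with $\epsilon/3$, to the points $(x,0)$ and the tests $(Y_o,\{g_o\le t+\epsilon/2\})$. Let $H$ bound the depths.

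Fix a chart, $t$ and $x$. Items with $S_o\le t$ are inside, and those with $S_o>t+\epsilon$ are outside. All ties therefore belong to $M=\{o:t<S_o\le t+\epsilon\}$. Write the label function as

$$\chi=\mathbf 1_{\{S\le t\}}+\chi\mathbf 1_M+e,$$

where $e$ takes values in $\{0,\pm1\}$ and is supported on wrong pairs.

Assign each item in the support of $e$ to a frame in which its pair is dominated. For a frame $F$ that is used, let $P_F$ be its set of tests. Let $W_F$ be the first $\lceil\delta|P_F|\rceil$ ties of $x$ in $P_F$, and let $\mu_F$ be their least weight. Every item assigned to $F$ has weight at most $\mu_F$.

*Step 3 (reweighting).* Apply Lemma 5 once, for all charts, thresholds and net points together, with $\delta'=\delta/(2H)$.

- The exact vectors are $\mu$ and its restrictions to the test sets of the labelled rectangles.
- The sets are the test sets of the frames.
- For each use of a frame $F$ in Step 2, the functions are $\chi\mathbf 1_{W_F}$, $(1-\chi)\mathbf 1_{W_F}$, and $e\mu/\mu_F$ restricted to the items assigned to $F$.

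Put $\nu=\kappa\mu$. For the fixed query, let $Z=\sum_F\mu_F|P_F|$, summed over the frames used. Then $\nu(\chi)=\mu(\chi)$ and $|\nu(e)-\mu(e)|\le\delta'Z$. The first identity gives

$$\mu(S\le t+\epsilon)-\nu(S\le t)=\sum_{o\in M}\mu_o\big(1+(\kappa_o-1)\chi_o\big)+\nu(e)-\mu(e).$$

The summands are nonnegative, and an item lies in at most $H$ of the sets $W_F$. So the sum is at least

$$\frac1H\sum_F\mu_F\sum_{o\in W_F}\big(1+(\kappa_o-1)\chi_o\big)\ge\frac{\delta-\delta'}HZ\ge\delta'Z.$$

This proves the first inequality of (2). The second follows in the same way from

$$\nu(S\le t+\epsilon)-\mu(S\le t)=\sum_{o\in M}\mu_o\big(1+(\kappa_o-1)(1-\chi_o)\big)+\mu(e)-\nu(e).$$

*Step 4 (size).* Both $H$ and the logarithm in Lemma 5 are polynomial in $\Lambda$. The support size is at most

$$(2^d\Lambda)^{Cd/h}\epsilon^{-(\theta_pD+1+4p+2h)}\le(2^d\Lambda)^{Cd/h}\epsilon^{-(\theta_pd+10p+7h)}.\tag{14}$$

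The inequality $(\ln(1/\epsilon))^y\le y^y/\epsilon$, with $y=Cd/h$, gives the stated bound. The two special forms follow with $h=1$ and $h=\lceil d/\sqrt{\log_2(1/\epsilon)}\rceil$.

*Step 5 (projections).* Merge the atoms within cells of diameter $\epsilon$, leaving $\lesssim\epsilon^{-d}$ of them. Take $h=\lceil\gamma d/8\rceil$. If (3) fails, this already suffices.

Otherwise order the atoms by decreasing weight and use them as points. The queries are the functions $\operatorname{dist}(Yx,G)$ at threshold $t=0$. Here $Y$ ranges over an $\epsilon$-net of the Frobenius unit ball, and $G$ over nonempty unions of closed $\epsilon$-grid cells meeting $B^p$. We can take $\Lambda\le Cd\epsilon^{-p}$.

Repeat Steps 2 and 3 with points and tests exchanged. This gives

$$\nu(Yx\in G)\le\mu(\operatorname{dist}(Yx,G)\le\epsilon)$$

for all these $Y$ and $G$. By the weighted form of Hall's theorem, the two images under $Y$ have a coupling within distance $C\epsilon$. The net and a rescaling by $\sqrt p$ extend this to all projections. After rescaling $\epsilon$, (14) gives the size in Corollary 1. Its lower bound is proved in Section A.9. ∎

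### A.8 Proof of Theorem 3 (conformal summaries)

Put $\rho=\min(1,s_{\rm lo})$ for a positive window and $\rho=1$ otherwise. The half-open grid cells of side $\rho/K$ cut $\Delta_K$ into at most $\binom{\lfloor K/\rho\rfloor+K}{K}\le C^d$ charts. Choose $w_0$ in a chart and put $x=\sqrt K(w-w_0)\in\mathbf 1^\perp\cong\mathbb R^d$. Then $|x|\le\rho$.

By (R1), each residual form is an affine function of $x$ with gradient of norm at most $\frac12$. One form of each row is nonpositive at $w_0$. For a positive window it stays below $s_{\rm lo}$ throughout the chart, so dropping it does not change the clamped score. Order statistics and clamping are 1-Lipschitz. After a fixed affine rescaling, the scores $\bar S_U$ thus have index $p$ on every chart.

(i) Take an $\epsilon/2$-coreset of these scores. Let $\tilde q(w)$ be the shift computed from it. If $\hat q(w)$ is infinite, so is $\tilde q(w)$. Otherwise, by (2), $\tilde q(w)$ is within $\epsilon/2$ of the clamped value of $\hat q(w)$. Return $\tilde q(w)+\epsilon/2$ if this is below $s_{\rm hi}+1$, and $+\infty$ otherwise. This answer is valid and $\epsilon$-tight.

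(ii) Use an $\epsilon/4$-coreset. A residual vector with an entry outside $[s_{\rm lo}-1,s_{\rm hi}+2]$ has a constant clamped form. Round all other residuals to multiples of $\epsilon/4$, which takes $O(K\log(1/\epsilon))$ bits per block. Round the weights to multiples of $1/(4n)$, which changes any count by at most $\frac14$. The true counts are integers, so the quantile at weight $k(n)-\frac12$ is within $\epsilon/2$ of the clamped exact shift, or both are infinite. Answer as in (i).

(iii) The inequalities (2) add under unions, and their errors add under composition. Put $f=\lceil n^{1/R}\rceil$. At level $i$, keep fewer than $f$ coresets, each representing $f^i$ input blocks with error at most $i\epsilon/(2R)$. Merge summaries level by level. Whenever a level has $f$ coresets, replace their union by an $\epsilon/(2R)$-coreset at the next level. Only levels $0,\dots,R$ occur. Their union is an $\epsilon/2$-coreset of the stated size. ∎

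### A.9 Proof of Lemma 6 (nested isolation)

Put $d'=d-p$. In this section, inner products and norms on $\mathbb R^{d'}$ are normalised by $\langle x,y\rangle=\frac1{d'}\sum_jx_jy_j$. Let $\epsilon'=C\epsilon$ and $\rho_i=\epsilon'^{\,1-2^{-i}}$ for $0\le i\le p$. For small $\epsilon$ we have $\rho_i\le\rho_{i-1}/2$, and $\rho_i^2/\rho_{i-1}=\epsilon'$.

Choose a maximal $(8\rho_i/\rho_{i-1})$-separated set $\mathcal C_i\subseteq[0,1]^{d'}$. By volume, $|\mathcal C_i|\ge(40\rho_i/\rho_{i-1})^{-d'}$. Hence there are at least $(40^p\rho_p)^{-d'}$ words $c=(c_1,\dots,c_p)$, and so at least $N$.

For a word $c$, put $x^{(i)}=\sum_{j\ge i}\rho_{j-1}c_j$. Its point $(x,z)\in[0,2]^{d'}\times[0,2]^p$ is given by

$$x=x^{(1)},\qquad z_i=\langle c_i,x^{(i)}\rangle-\tfrac12\rho_{i-1}|c_i|^2.$$

Its affine forms are

$$f_{c,i}(x',z')=z_i'-\Big\langle c_i,\ x'-\sum_{j<i}\rho_{j-1}c_j\Big\rangle+\tfrac12\rho_{i-1}|c_i|^2.$$

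They all vanish at the point of $c$. If $c'$ first differs from $c$ at position $i$, then at the point of $c'$,

$$f_{c,i}=\tfrac12\rho_{i-1}|c_i'-c_i|^2+\langle c_i'-c_i,x'^{(i+1)}\rangle\ge16\epsilon',\tag{15}$$

because $|x'^{(i+1)}|\le2\rho_i$.

Map $(x,z)$ to $w\in\Delta_K$ with first coordinates $x/(4d')$ and $z/(4p)$, and the remaining mass in the last coordinate. Choose $s_0=s_{\rm lo}$ for a positive window and $s_0\in I\cap(-\frac12,0)$ for a shrinking one. For a small constant $t>0$, write $s_0+tf_{c,i}=\langle w,\zeta_{c,i}\rangle$. The vector $\zeta_{c,i}$ has range at most $8pt$. Its form takes the value $s_0$, so its entries lie within $8pt$ of $s_0$.

For a positive window, use the $\ell$ rows with residuals $(\zeta_{c,i},-\zeta_{c,i}-\mathbf 1)$. For a shrinking window, take $t$ so small that all entries lie in $[-\frac12,0]$, and use the residuals $(\zeta_{c,2i-1},\zeta_{c,2i})$. These rows exist by (R2). The block of $c$ has score $s_0$ at its own point. By (15), its score is at least $s_0+16t\epsilon'>s_0+\epsilon$ at every other point.

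For Corollary 1, use the Euclidean points $(x/\sqrt{d'},z)$, which lie in a ball of constant radius. The forms have gradients of norm at most $\sqrt2$. By (15), projection onto the span of the $p$ gradients for $c$ separates its point from all others by more than $\epsilon'$. After scaling into $B^d$, no atom of the uniform measure can be omitted. ∎

### A.10 Proof of Theorem 4 and Corollary 2 (lower bound)

(a) Give the blocks of Lemma 6 unit weights. If a coreset omits $U_i$, the second inequality of (2) fails at $w=w_i$ and $t=s_0$.

(b) The bound on $n$ gives $n-k(n)+1\ge N$. Encode a string of $N$ bits by an input with $k(n)-1$ blocks of constant score $s_0$, the blocks $U_i$ whose bit is one, and enough blocks of constant score $s_0+1$ to reach size $n$. Constant scores above $-\frac12$ exist by (R2).

The exact shift at $w_i$ is $s_0$ if bit $i$ is one, and exceeds $s_0+\epsilon$ otherwise. A valid, tight answer therefore reveals the bit. For a uniformly random string, Fano's inequality shows that the summary, given its random seed, carries at least $1-H_2(\frac13)$ bits of information about each position, where $H_2$ is binary entropy. The positions are independent, so it needs $\Omega(N)$ bits.

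Finally, $\log N=(\theta_p+o(1))K\log(1/\epsilon)$. In the stated range, $n\ge(N+2)/\alpha$ eventually holds. Theorem 3(i),(ii) and (4) give the matching upper bounds. For merging, take $R=\lceil\log_2(1/\epsilon)\rceil$ in Theorem 3(iii). Then $n^{1/R}=2^{O(K)}$ and $\log R=o(\log(1/\epsilon))$, so the leading exponent is unchanged. ∎

## References

[1] X. Liu, R. Liu, Y. Liu, H. Huo, Y. Yang and P. S. Nielsen, "CALQA: Conformal screening of forecast-ensemble configurations from one mergeable state," arXiv:2610.13249, 2026.

[2] R. F. Barber, E. J. Candès, A. Ramdas and R. J. Tibshirani, "Conformal prediction beyond exchangeability," *Ann. Statist.*, vol. 51, 2023.

[3] P. K. Agarwal, G. Cormode, Z. Huang, J. M. Phillips, Z. Wei and K. Yi, "Mergeable summaries," *ACM Trans. Database Syst.*, vol. 38, 2013.

[4] J. L. Bentley and J. B. Saxe, "Decomposable searching problems I: Static-to-dynamic transformation," *J. Algorithms*, vol. 1, 1980.

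[5] G. D. da Fonseca and D. M. Mount, "Approximate range searching: The absolute model," *Comput. Geom.*, vol. 43, 2010.

[6] P. K. Agarwal, S. Har-Peled and K. R. Varadarajan, "Approximating extent measures of points," *J. ACM*, vol. 51, 2004.

[7] P. K. Agarwal, S. Har-Peled and H. Yu, "Robust shape fitting via peeling and grating coresets," *Discrete Comput. Geom.*, vol. 39, 2008.

[8] F.-P. Paty and M. Cuturi, "Subspace robust Wasserstein distances," in *Proc. ICML*, 2019.

[9] A. Cohen, C. Pohoata and D. Zakharov, "Lower bounds for incidences," arXiv:2409.07658, 2024.

[10] C. Pohoata, "The sharp exponent for the minimal distance problem," arXiv:2607.20422, 2026.

[11] D. Maldague, H. Wang and D. Zakharov, "Heilbronn's triangle problem in three dimensions," arXiv:2510.26644, 2025.

[12] K. F. Roth, "On a problem of Heilbronn, II," *Proc. London Math. Soc.*, vol. 25, 1972.

[13] L. Guth, N. Solomon and H. Wang, "Incidence estimates for well spaced tubes," *Geom. Funct. Anal.*, vol. 29, 2019.

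[14] E. Bombieri and H. Iwaniec, "On the order of $\zeta(\frac12+it)$," *Ann. Scuola Norm. Sup. Pisa*, vol. 13, 1986.

[15] V. Chvátal, "A greedy heuristic for the set-covering problem," *Math. Oper. Res.*, vol. 4, 1979.

[16] S. Lovett and R. Meka, "Constructive discrepancy minimization by walking on the edges," *SIAM J. Comput.*, vol. 44, 2015.

[17] A. Levy, H. Ramadas and T. Rothvoss, "Deterministic discrepancy minimization via the multiplicative weight update method," in *Proc. IPCO*, 2017; arXiv:1611.08752.

[18] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.
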